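# The optimal dilation that makes SOC-monotone functions concave

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen proved that a continuous SOC-concave function $f:[0,\infty)\to[0,\infty)$ is SOC-monotone and conjectured the converse, which is now known to be false. We show that the converse becomes true after a dilation of the argument. Every SOC-monotone function on $(0,\infty)$ satisfies
$$(1-\lambda)f^{\rm soc}(x)+\lambda f^{\rm soc}(y)\preceq f^{\rm soc}\big(\tfrac43((1-\lambda)x+\lambda y)\big),$$
and $4/3$ is optimal in every dimension $n\ge3$. We also determine the optimal constant $\Gamma_r$, for the same class of functions, on every irreducible symmetric cone of rank $r$. On irreducible cones of rank $r+1$, the same number is optimal in the implication $0\prec x\preceq y\Rightarrow f(x)\preceq f(\Gamma_ry)$. The constants increase to $25/16$. For every SOC-monotone $f$ on $(0,\infty)$ there is an operator monotone $g$ with $f(t)\le g(t)\le f(25t/16)$, and this constant is optimal as well.

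*Keywords:* Second-order cone; Symmetric cone; Monotone function; Concave function; Cross-ratio

*Mathematics Subject Classifications 2020:* 26A48; 26A51; 47A63; 17C20; 41A50

## 1. Introduction

Let $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$ be the second-order cone (SOC), and write $x\preceq y$ when $y-x\in\mathcal K^n$. If $x_2=\|x_2\|u$ with $\|u\|=1$, the spectral values of $x$ are $x_1\mp\|x_2\|$. A real function $f$ defined at these values acts on $x$ by
$$f^{\rm soc}(x)=\tfrac12f(x_1-\|x_2\|)\,(1,-u)+\tfrac12f(x_1+\|x_2\|)\,(1,u).$$
Following Chen [4], a function on an interval is *SOC-monotone* if $f^{\rm soc}$ preserves $\preceq$ for every $n$. It is *SOC-concave* if $f^{\rm soc}$ is concave with respect to $\preceq$ for every $n$.

Chen [4, Proposition 4.1] showed that SOC-concavity implies SOC-monotonicity for continuous $f:[0,\infty)\to[0,\infty)$. He conjectured that the two properties are equivalent for such functions [4, Conjecture 4.2]. Chen, Chen, Pan and Zhang [5] disproved the conjecture. Their work and that of Pan, Chiang and Chen [14] identify the two properties with matrix concavity and matrix monotonicity of order two. For other symmetric cones, see [3,10].

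Concavity can be recovered by strengthening the hypothesis. Mathias [12] proved that, on the half-line, matrix monotonicity of order $2r$ implies matrix concavity of order $r$; see [13] for related implications. However, the monotone classes of different orders are all distinct [8], so these results leave open how much concavity SOC-monotonicity itself provides.

In this article we keep the hypothesis and measure the loss by a dilation. For $f$ SOC-monotone on $(0,\infty)$, and $x,y$ in the interior of a symmetric cone, we consider
$$(1-\lambda)f(x)+\lambda f(y)\preceq f\big(C((1-\lambda)x+\lambda y)\big),\qquad 0\le\lambda\le1,\tag{1}$$
and
$$x\preceq y\ \Longrightarrow\ f(x)\preceq f(Cy).\tag{2}$$
Chen's conjecture asks for (1) on $\mathcal K^n$ with $C=1$. We find, on every irreducible symmetric cone, the least $C$ that works for all such $f$ (Theorems 4.1 and 4.2). For (1) in rank $r$, and for (2) in rank $r+1$, it is a number $\Gamma_r$ given by an explicit recursion:
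$$\Gamma_1=1,\qquad \Gamma_2=\tfrac43,\qquad \Gamma_3\approx1.4255,\qquad \Gamma_r\uparrow\tfrac{25}{16}.$$
In particular, the correct constant in Chen's conjecture is $4/3$. In the limit we obtain an operator monotone function between $f(t)$ and $f(25t/16)$ (Theorem 4.3).

The closest earlier estimate known to us comes from Peetre's work on interpolation functions; see [1, Section 5.4]. Comparing $\min(t,p)$ with $tp/(t+p)$ shows that every positive concave function on $(0,\infty)$ is within a factor $2$ of an operator monotone function. That factor multiplies the values of $f$, and concavity alone does not allow it to be moved into the argument. Indeed, for $f(t)=\min(t,1)$ no analytic function lies between $f(t)$ and $f(Ct)$, whatever $C$ is.

Section 2 collects the preliminaries and defines $\Gamma_r$. Section 3 constructs rational majorants and extremal functions, and Section 4 derives the main results.

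Throughout, $V$ is a Euclidean Jordan algebra with product $\circ$, unit $e$ and cone of squares $\mathcal K$; see [7]. We write $x\preceq y$ if $y-x\in\mathcal K$, and $x\prec y$ if $y-x\in\operatorname{int}\mathcal K$. For a spectral decomposition $x=\sum t_ic_i$ we put $\operatorname{sp}x=\{t_i\}$ and $f(x)=\sum f(t_i)c_i$. The cone is irreducible exactly when $V$ is simple. For $n\ge3$, the cone $\mathcal K^n$ comes from a simple algebra of rank two, in which $f(x)=f^{\rm soc}(x)$.

## 2. Jordan product, cross-ratio and related properties

For $t_0<t_1<t_2<t_3$ we use the cross-ratio
$$Q(t_0,t_1,t_2,t_3)=\frac{(t_2-t_0)(t_3-t_1)}{(t_1-t_0)(t_3-t_2)}=\Big(1+\frac{t_2-t_1}{t_1-t_0}\Big)\Big(1+\frac{t_2-t_1}{t_3-t_2}\Big).\tag{3}$$
It is invariant under Möbius maps. For positive points,
$$Q-1=\frac{(1-t_1/t_2)(1-t_0/t_3)}{(t_1-t_0)(1/t_2-1/t_3)},\tag{4}$$
and this formula extends $Q$ continuously to $t_0=0$ and $t_3=\infty$.

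The first lemma is the SOC form of classical facts about matrix monotonicity of order two [6,11]; compare [5,14].

**Lemma 2.1.** *Let $f:(0,\infty)\to\mathbb R$ be nonconstant.*

(a) *$f$ is SOC-monotone if and only if it is strictly increasing and*
$$Q(f(t_0),f(t_1),f(t_2),f(t_3))\le Q(t_0,t_1,t_2,t_3)\quad\text{for }0<t_0<t_1<t_2<t_3.\tag{5}$$

(b) *If $f'=c^{-2}$ with $c$ positive and concave, then $f$ is SOC-monotone.*

*Proof.* (a) Let $x$ have spectral values $t_0\le t_2$ and direction $u$, and let $y$ have spectral values $t_1\le t_3$ and direction $v$. Put $\omega=(1-\langle u,v\rangle)/2$. With $\det z=z_1^2-\|z_2\|^2$, we have
$$\det(y-x)=(t_1-t_0)(t_3-t_2)-\omega(t_2-t_0)(t_3-t_1).$$
The same formula with $f_i=f(t_i)$ in place of $t_i$ gives $\det(f(y)-f(x))$. A vector lies in $\mathcal K^n$ exactly when its first coordinate and its determinant are nonnegative.

Suppose $f$ is SOC-monotone. Then it is nondecreasing. Given four increasing points, take $n=3$ and choose $u,v$ with $\omega=1/Q$. Then $x\preceq y$, so
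$$(f_2-f_0)(f_3-f_1)\le Q(t_0,t_1,t_2,t_3)(f_1-f_0)(f_3-f_2).$$
If $f_0=f_1$ or $f_2=f_3$, this forces $f_1=f_2$. Thus constancy on one interval would propagate to all of $(0,\infty)$. Hence $f$ is strictly increasing, and (5) follows.

Conversely, let $x\preceq y$. Then $t_0\le t_1$ and $t_2\le t_3$, so the first coordinate of $f(y)-f(x)$ is nonnegative. If $t_2\le t_1$, then $f(x)\preceq f_2e\preceq f(y)$. Otherwise $\det(y-x)\ge0$ shows that either $\omega=0$, or the four points are distinct and $\omega\le1/Q$. In both cases $\det(f(y)-f(x))\ge0$.

(b) Let $\ell$ be the affine function agreeing with $c$ at $t_1$ and $t_2$. Then $0<\ell\le c$ on $[t_1,t_2]$, and $\ell\ge c$ elsewhere. A primitive of $\ell^{-2}$ is a Möbius map. Compared with this primitive, $f$ has no larger increment on $[t_1,t_2]$ and no smaller increments on the two outer intervals. Now (3) gives (5). ∎

We shall compare $f$ with positive sums of the increasing Möbius maps
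$$k_p(t)=\frac{(1+p)(t-1)}{t+p}=1+p-\frac{(1+p)^2}{t+p}\quad(0\le p<\infty),\qquad k_\infty(t)=t-1.$$
For each $t>0$, the value $k_p(t)$ is continuous in $p\in[0,\infty]$. Let $\mathcal G$ be the cone of finite sums $\gamma+\sum w_ik_{p_i}$ with $\gamma\in\mathbb R$ and $w_i\ge0$. The next lemma expresses the familiar convexity and order reversal of the inverse; for $\mathcal K^n$, see [4, Proposition 3.3].

**Lemma 2.2.** *Let $x_i\succ0$ be finitely many elements of $V$, and let $\lambda_i\ge0$ with $\sum\lambda_i=1$. If $\sum\lambda_ix_i\preceq y$, then $\sum\lambda_ig(x_i)\preceq g(y)$ for every $g\in\mathcal G$.*

*Proof.* The spectral decompositions of the $x_i$ give numbers $t_l>0$ and elements $E_l\succeq0$ such that $\sum\lambda_ih(x_i)=\sum h(t_l)E_l$ for every function $h$. In particular, $\sum E_l=e$.

The quadratic representation $P(u)v=2u\circ(u\circ v)-u^2\circ v$ maps $\mathcal K$ into itself, by [7, Proposition III.2.2] and continuity. Therefore
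$$0\preceq\sum_l t_l^{-1}P(e-t_ly^{-1})E_l=\sum_i\lambda_ix_i^{-1}-2y^{-1}+P(y^{-1})\sum_i\lambda_ix_i\preceq\sum_i\lambda_ix_i^{-1}-y^{-1}.$$
Applying this to $x_i+pe$ and $y+pe$ proves the assertion for $k_p$ with $p<\infty$. It is clear for $k_\infty$ and for constants. ∎

We now define the constants. Given $C\in[1,25/16]$, put
$$s_1=C,\qquad s_{j+1}=\frac{\big(\sqrt{C-1}+\sqrt{s_j-1}\big)^2}{s_j},\tag{6}$$
continuing as long as $s_j\ge1$.

**Definition 2.1.** $\Gamma_r$ is the least $C\in[1,25/16]$ for which $s_1,\dots,s_r$ are all defined and at least $1$.

**Lemma 2.3.**

(a) *Every term of (6) is at most $C$. If $s_j\ge1$, then*
$$\sqrt{s_{j+1}(s_j-1)}+\sqrt{C-s_{j+1}}=\sqrt{s_j}.\tag{7}$$

(b) *$\Gamma_r$ exists. For $C=\Gamma_r$ we have $s_r=1$, and $s_j>1$ for $j<r$.*

(c) *$\Gamma_1=1$, $\Gamma_2=4/3$, and $\Gamma_r$ increases strictly to $25/16$.*

*Proof.* (a) Put $\kappa=\sqrt{C-1}$ and $\xi_j=\sqrt{s_j-1}$. Then
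$$s_{j+1}=\frac{(\kappa+\xi_j)^2}{s_j},\qquad C-s_{j+1}=\frac{(1-\kappa\xi_j)^2}{s_j}.\tag{8}$$
Hence all terms are at most $C$, and $\kappa\xi_j\le\kappa^2<1$. Identity (7) follows from $\xi_j(\kappa+\xi_j)+1-\kappa\xi_j=s_j$.

(b) For $C=25/16$, formula (8) shows that $s_j\ge5/4$ implies $s_{j+1}\ge5/4$. So the set of admissible $C$ is nonempty. It is closed by continuity, and thus has a least element. Clearly $\Gamma_1=1$, and $s_2=4(C-1)/C$ gives $\Gamma_2=4/3$.

Let $r\ge2$ and $C=\Gamma_r\ge4/3$. Some $s_j$ with $j\le r$ equals $1$, since otherwise $C$ could be decreased. But $s_j=1$ gives $s_{j+1}=C-1<1$, so $j=r$.

(c) The sequence $\Gamma_r$ is nondecreasing by definition. It increases strictly because $s_{r+1}<1$ when $C=\Gamma_r$. Writing $\xi_j=\tan\vartheta$, we find
$$\sqrt{\frac{s_{j+1}}{s_j}}=\frac{\kappa+\kappa\cos2\vartheta+\sin2\vartheta}{2}\le\frac{\sqrt{C-1}+\sqrt C}{2}.$$
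If $\sup_r\Gamma_r<25/16$, the right side is bounded by a fixed number below $1$ for all $C=\Gamma_r$. This contradicts $s_r=1$ for large $r$. ∎

For example, the equation $s_3=1$ gives $C^3=16(C-1)^2$, whose root in $[4/3,25/16]$ is $\Gamma_3\approx1.4255$.

## 3. SOC-monotone function and its rational majorants

In this section we show that an SOC-monotone function has majorants in $\mathcal G$, on any finite set, that stay below $f(\Gamma_r\,\cdot)$ at $r$ prescribed points. We then construct the functions that make $\Gamma_r$ optimal.

We first need an alternation lemma of the kind used in Chebyshev approximation by positive sums [2]. Its proof encodes a linear functional by a rational function, as Sparr [15] and Heinävaara [9] do.

**Lemma 3.1.** *Let $S,T\subset(0,\infty)$ be finite and nonempty, with $\min S<\min T$. Let $u:S\to\mathbb R$ and $v:T\to\mathbb R$ satisfy $u\le v$ on $S\cap T$. Suppose no $g\in\mathcal G$ satisfies both $g\ge u$ on $S$ and $g\le v$ on $T$. Then there are $\varepsilon>0$, a function*
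$$g=\gamma+\sum_{i=1}^dw_ik_{p_i},\qquad d\ge0,\quad w_i>0,\quad 0\le p_1<\dots<p_d\le\infty,$$
*and points $0\le a_0<b_0<a_1<\dots<a_d<b_d\le\infty$ with the following properties.*

(a) *$a_0=0$ exactly when $d\ge1$ and $p_1=0$. Likewise, $b_d=\infty$ exactly when $d\ge1$ and $p_d=\infty$.*

(b) *Each $a_j\ne0$ lies in $S$, and $g(a_j)=u(a_j)-\varepsilon$.*

(c) *Each $b_j\ne\infty$ lies in $T$, and $g(b_j)=v(b_j)+\varepsilon$.*

*Proof.* Minimize
$$E(g)=\max\{\max_S(u-g),\ \max_T(g-v)\}$$
over $\mathcal G$. On a sublevel set of $E$, the difference $g(\min T)-g(\min S)$ is bounded above. Since $k_p(\min T)-k_p(\min S)$ has a positive minimum over $p\in[0,\infty]$, the sum $\sum w_i$ is bounded there, and then so is $\gamma$. By Carathéodory's theorem, $|S\cup T|$ terms suffice to represent the values of $g$ on $S\cup T$. Hence a minimizer $g$ exists, and $\varepsilon=E(g)>0$. Write $g$ in the stated form.

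Let $S_0=\{t\in S:g(t)=u(t)-\varepsilon\}$ and $T_0=\{t\in T:g(t)=v(t)+\varepsilon\}$. These sets are disjoint. No $h\in\mathcal G+\mathbb Rg$ is positive on $S_0$ and negative on $T_0$, because adding a small positive multiple of $h$ to $g$ would decrease $E$.

By separation, there is a nonzero functional
$$\sigma(h)=\sum_{i=0}^N\sigma_ih(z_i),\qquad z_0<\dots<z_N\ \text{ in }S_0\cup T_0,$$
which is nonnegative on $\mathcal G+\mathbb Rg$, with $\sigma_i<0$ for $z_i\in S_0$ and $\sigma_i>0$ for $z_i\in T_0$. Here points with zero coefficient have been discarded. It follows that $\sigma(1)=\sigma(g)=0$ and $\sigma(k_p)\ge0$ for all $p$. Hence $\sigma(k_{p_i})=0$ for every $i$.

Let $\delta_0,\delta_\infty\in\{0,1\}$ record whether $0$ and $\infty$ occur among the $p_i$. Define a nonzero polynomial $U$ by
$$\sum_{i=0}^N\frac{\sigma_i}{z-z_i}=\frac{U(z)}{\prod_{i=0}^N(z_i-z)}.$$
Expansion at infinity gives $\deg U\le N-1-\delta_\infty$. At $z=-p\le0$, the left side equals $\sigma(k_p)/(1+p)^2$. Thus $U\ge0$ on $(-\infty,0]$, and $U(-p_i)=0$ for each finite $p_i$. Negative zeros have even multiplicity, so $U$ has at least $2d-\delta_0-2\delta_\infty$ zeros in $(-\infty,0]$, counted with multiplicity.

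Comparing residues shows that $\sigma_i$ has the sign of $(-1)^{i+1}U(z_i)$. If $(\sigma_i)$ has $\nu$ sign changes, then $U$ has at least $N-\nu$ zeros in $(z_0,z_N)$. Counting zeros gives
$$\nu\ge2d+1-\delta_0-\delta_\infty.\tag{9}$$

We need $2d+2-\delta_0-\delta_\infty$ of the points $z_i$ with alternating coefficients, the first coefficient having sign $(-1)^{1+\delta_0}$. If (9) is strict, such points exist with either initial sign. If equality holds, all zeros of $U$ have been counted. Then $U$ has no zero in $(0,z_0]$ and has multiplicity exactly $\delta_0$ at $0$. Hence $U(z_0)$ has sign $(-1)^{\delta_0}$, and $\sigma_0$ has the required sign.

Finally, adjoin $a_0=0$ if $\delta_0=1$, and $b_d=\infty$ if $\delta_\infty=1$. ∎

**Proposition 3.1.** *Let $f$ be SOC-monotone on $(0,\infty)$, and let $S,T\subset(0,\infty)$ be finite with $|T|\le r$. Then some $g\in\mathcal G$ satisfies*
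$$g(t)\ge f(t)\quad(t\in S),\qquad g(t)\le f(\Gamma_rt)\quad(t\in T).$$

*Proof.* We may assume that $f$ is nonconstant and $T$ is nonempty. After enlarging $S$, we may also assume $\min S<\min T$. Put $C=\Gamma_r$, and let $s_1,\dots,s_r$ be given by (6).

Suppose the assertion fails, and apply Lemma 3.1 with $u(t)=f(t)$ and $v(t)=f(Ct)$. Since $b_0,\dots,b_{d-1}\in T$, we have $d\le r$. Put
$$J_j=[a_j,b_j]\quad(0\le j\le d),\qquad I_j=[b_{j-1},a_j]\quad(1\le j\le d),\qquad m_i=w_ik_{p_i}.$$
Write $h[I]$ for the increment of a function $h$ over an interval $I$. Call $J_j$ *proper* if both of its endpoints lie in $(0,\infty)$. For proper $J_j$,
$$g[J_j]=f(Cb_j)-f(a_j)+2\varepsilon>0.\tag{10}$$
This excludes $d=0$, so $g$ is strictly increasing. Consequently
$$G_j:=f(a_j)-f(Cb_{j-1})=g[I_j]+2\varepsilon>g[I_j]>0,\tag{11}$$
and in particular $Cb_{j-1}<a_j$.

*Step 1: splitting the intervals $J_j$.* Put $\tau_0=a_0$ and $\tau_d=b_d$. For $0<j<d$, define $\tau_j\in(a_j,b_j]$ by
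$$\frac1{\tau_j}=\frac{s_j-1}{s_ja_j}+\frac1{s_jb_j}.$$
For these $j$, the Cauchy–Schwarz inequality and (7) give
$$\frac{s_{j+1}a_j+(C-s_{j+1})b_j}{\tau_j}\ge\frac{\big(\sqrt{s_{j+1}(s_j-1)}+\sqrt{C-s_{j+1}}\big)^2}{s_j}=1.$$
Using also $s_1=C$ and $s_d\ge1$ at the two ends, we obtain for $1\le j\le d$
$$Cb_{j-1}-\tau_{j-1}\ge s_j(b_{j-1}-a_{j-1}),\qquad \frac1{a_j}-\frac1{\tau_j}\ge\frac1{s_j}\Big(\frac1{a_j}-\frac1{b_j}\Big).$$
Multiply these two inequalities, and note that $Cb_{j-1}/a_j\ge b_{j-1}/a_j$ and $\tau_{j-1}/\tau_j\ge a_{j-1}/b_j$. Formula (4) then yields
$$Q(\tau_{j-1},Cb_{j-1},a_j,\tau_j)\le Q(a_{j-1},b_{j-1},a_j,b_j).\tag{12}$$

*Step 2: comparing $f$ with the $j$th term of $g$.* For proper $J_j$ put
$$L_j=f(\tau_j)-f(a_j),\qquad R_j=f(Cb_j)-f(\tau_j).$$
These numbers are nonnegative, and (10) gives
$$L_j+R_j<g[J_j].\tag{13}$$
If $a_0=0$, put $R_0=m_1[J_0]=\infty$. If $b_d=\infty$, put $L_d=m_d[J_d]=\infty$.

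By (5), (12) and the invariance of $Q$ under $m_j$, we have for $1\le j\le d$
$$\Big(1+\frac{G_j}{R_{j-1}}\Big)\Big(1+\frac{G_j}{L_j}\Big)\le\Big(1+\frac{m_j[I_j]}{m_j[J_{j-1}]}\Big)\Big(1+\frac{m_j[I_j]}{m_j[J_j]}\Big).\tag{14}$$
At an improper end, we drop the corresponding factor on the left of (5), which is at least $1$, and pass to the limit. The right side of (14) still equals the right side of (12), because $m_j$ has its pole at that end by Lemma 3.1(a).

It follows from (14) that at least one of the following holds:
$$(\mathrm A_j)\quad\frac{G_j}{L_j}\le\frac{m_j[I_j]}{m_j[J_j]},\qquad\qquad(\mathrm B_j)\quad\frac{G_j}{R_{j-1}}\le\frac{m_j[I_j]}{m_j[J_{j-1}]}.$$
Moreover, (14) reduces to $(\mathrm A_1)$ when $j=1$ and $a_0=0$. It reduces to $(\mathrm B_d)$ when $j=d$ and $b_d=\infty$.

*Step 3: passing to all terms of $g$.* For $i<l$, the ratio $m_i'/m_l'$ is decreasing, because $p_i<p_l$. Suppose that $J_j$ is proper and $(\mathrm A_j)$ holds. Since $J_j$ lies to the right of $I_j$,
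$$\frac{m_i[J_j]}{m_i[I_j]}\le\frac{m_j[J_j]}{m_j[I_j]}\le\frac{L_j}{G_j}\qquad(i\le j).$$
By (11), $\sum_im_i[I_j]\le G_j$. Therefore
$$(\mathrm A_j)\ \Longrightarrow\ \sum_{i\le j}m_i[J_j]\le L_j.\tag{15}$$
In the same way, if $J_{j-1}$ is proper,
$$(\mathrm B_j)\ \Longrightarrow\ \sum_{i\ge j}m_i[J_{j-1}]\le R_{j-1}.\tag{16}$$

*Step 4: the contradiction.* If $J_0$ is proper, then (13) and (16) exclude $(\mathrm B_1)$. Hence $(\mathrm A_1)$ holds whether or not $J_0$ is proper.

For $1\le j<d$, the statements $(\mathrm A_j)$ and $(\mathrm B_{j+1})$ together would give $g[J_j]\le L_j+R_j$, contrary to (13). By induction, $(\mathrm A_j)$ holds for every $j$, and $(\mathrm B_j)$ fails for every $j\ge2$.

If $J_d$ is proper, then $(\mathrm A_d)$ and (15) give $g[J_d]\le L_d$, contrary to (13). If $b_d=\infty$, then $(\mathrm B_d)$ holds, so $d=1$. But then $p_1=\infty$, so $J_0$ is proper, and $(\mathrm B_1)$ has already been excluded. ∎

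The following example shows the configuration responsible for the constant $4/3$.

*Example 3.1.* Let
$$F(t)=\begin{cases}1-1/t,&0<t\le1,\\ t-1,&t\ge1.\end{cases}$$
Since $F'(t)=\min(t,1)^{-2}$, the function $F$ is SOC-monotone. The function $g(t)=t-3/(4t)$ belongs to $\mathcal G$ and satisfies $F(t)\le g(t)\le F(4t/3)$. Equality holds on the left at $t=1/2$ and on the right at $t=3/2$.

For general $r$, we place $r-1$ approximate copies of $F$ at widely separated scales.

**Proposition 3.2.** *Let $r\ge2$ and $0<C'<\Gamma_r$. Then there exist*

(a) *a continuous SOC-monotone $f:[0,\infty)\to[0,\infty)$ and $\theta>0$ such that $f(t)-\theta t$ is bounded;*

(b) *a function $g(t)=g_0(t)+\theta't$, where $0<\theta'<\theta$ and $g_0$ is a constant plus a linear combination of $r-1$ functions $1/(t+p)$ with $p>0$;*

(c) *points $0<a_0<b_0<\dots<a_{r-1}<b_{r-1}$ such that, for every $j$,*
$$g(a_j)<f(a_j),\qquad f(C'b_j)<g(b_j).\tag{17}$$

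*Proof.* Put $C=\Gamma_r$, and take $s_j,\kappa,\xi_j$ as in Lemma 2.3 and its proof. Define
$$F_0(t)=t-1,\quad H_0(t)=s_1t,\qquad F_j=F,\quad H_j(t)=s_{j+1}t-\frac1{s_jt}\quad(1\le j<r).$$
We first find $0<\alpha_j<\beta_j$ with
$$H_j(\beta_j)-H_j(\alpha_j)>F_j(C'\beta_j)-F_j(\alpha_j)\qquad(0\le j<r).\tag{18}$$
For $j=0$, take $\beta_0=1$ and $\alpha_0$ small, using $s_1=C>C'$. For $1\le j<r$ we have $\xi_j>0$, and we take
$$\alpha_j=\frac{\xi_j}{\kappa+\xi_j}<1<\beta_j=\frac1{1-\kappa\xi_j}.$$
By (8),
$$s_{j+1}\alpha_j+\frac{s_j-1}{s_j\alpha_j}+(C-s_{j+1})\beta_j+\frac1{s_j\beta_j}=\frac{2\xi_j(\kappa+\xi_j)+2(1-\kappa\xi_j)}{s_j}=2.$$
This says that $H_j(\beta_j)-H_j(\alpha_j)=F(C\beta_j)-F(\alpha_j)$. Since $C'<C$, inequality (18) follows.

Now replace $s_r=1$ by a slightly smaller positive number, so that (18) still holds. Choose constants $\gamma_j$ with
$$\gamma_j+H_j(\alpha_j)<F_j(\alpha_j),\qquad F_j(C'\beta_j)<\gamma_j+H_j(\beta_j).\tag{19}$$

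For large $M$, put $\rho_j=M^{2j}$, $q_j=M^{2j-1}$ and $\theta=M^2/((M+1)^2\rho_{r-1})$. Define $f$ by $f(0)=0$ and
$$f'(t)=\max\Big\{\frac{Mq_1}{(t+q_1)^2},\ \dots,\ \frac{Mq_{r-1}}{(t+q_{r-1})^2},\ \theta\Big\}.$$
Consecutive entries cross at $\rho_1,\dots,\rho_{r-1}$, and the maximum passes through the entries in the order shown. The function $(f')^{-1/2}$ is a minimum of positive affine functions. Hence Lemma 2.1(b) and continuity at $0$ give (a).

Just to the left of $\rho_j$, for $j\ge1$, we have $\rho_jf'(\rho_jt)=(t+1/M)^{-2}$. On the next piece this expression is $M^2/(t+M)^2$, or $M^2/(M+1)^2$ when $j=r-1$. Integrating, we get for fixed $t>0$, as $M\to\infty$,
$$f(\rho_jt)=f(\rho_j)+F_j(t)+o(1)\qquad(0\le j<r).\tag{20}$$
Also $f(\rho_j)-f(\rho_{j-1})=M(M-1)/(M+1)$ for $1\le j<r$.

Put $\eta_j=f(\rho_j)+\gamma_j$ and $w_j=\eta_j-\eta_{j-1}=M+O(1)$, and define
$$g(t)=\eta_0+\sum_{i=1}^{r-1}w_i\frac{s_it}{s_it+q_i}+s_r\theta t.$$
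This function has the form required in (b). Evaluate it at $\rho_jt$, counting $s_r\theta t$ as the term with index $r$. The $i$th term is

- $w_i+o(1)$ if $i<j$;
- $w_j-1/(s_jt)+o(1)$ if $i=j$;
- $s_{j+1}t+o(1)$ if $i=j+1$;
- $o(1)$ if $i>j+1$.

Hence
$$g(\rho_jt)=f(\rho_j)+\gamma_j+H_j(t)+o(1).\tag{21}$$
By (19)–(21), the points $a_j=\rho_j\alpha_j$ and $b_j=\rho_j\beta_j$ satisfy (c) for large $M$. ∎

## 4. Characterization of the optimal constants

We now return to inequalities (1) and (2). The upper bounds depend only on the number of distinct spectral values of the element on the right.

**Theorem 4.1.** *Let $f$ be SOC-monotone on $(0,\infty)$, let $V$ be a Euclidean Jordan algebra, and let $r\ge1$.*

(a) *Let $x_i\succ0$ be finitely many elements, let $\lambda_i\ge0$ with $\sum\lambda_i=1$, and suppose $\sum\lambda_ix_i\preceq y$. If $|\operatorname{sp}y|\le r$, then*
$$\sum\lambda_if(x_i)\preceq f(\Gamma_ry).$$

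(b) *If $0\prec x\preceq y$ and $|\operatorname{sp}y|\le r+1$, then $f(x)\preceq f(\Gamma_ry)$.*

*In particular, with $C=\Gamma_r$, inequality (1) holds in rank at most $r$, and (2) holds in rank at most $r+1$.*

*Proof.* (a) Apply Proposition 3.1 with $S=\bigcup_i\operatorname{sp}x_i$ and $T=\operatorname{sp}y$. Lemma 2.2 gives
$$\sum\lambda_if(x_i)\preceq\sum\lambda_ig(x_i)\preceq g(y)\preceq f(\Gamma_ry).$$

(b) We may assume $f$ is nonconstant. We remove the largest spectral value $B$ of $y$ by sending it to infinity. Choose $A>0$ so that both spectra lie in $(A,B]$. The map $\varphi(t)=Bt/(B-t)$ takes $(0,B)$ onto $(0,\infty)$, with inverse $\psi(u)=Bu/(B+u)$. The function
$$\hat f(u)=\frac1{f(B)-f(\psi(u))}$$
is positive and strictly increasing, and it satisfies (5) by Möbius invariance. Hence it is SOC-monotone.

Apply Proposition 3.1 to $\hat f$, with
$$S=\varphi\big(\{A\}\cup(\operatorname{sp}x\setminus\{B\})\big),\qquad T=\varphi(\operatorname{sp}y\setminus\{B\}).$$
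The resulting $\hat g\in\mathcal G$ is positive on $[\varphi(A),\infty)$. For $\delta>0$ define
$$g_\delta(t)=f(B)-\frac1{\hat g(\varphi(t))+\delta\varphi(t)}\quad(A\le t<B),\qquad g_\delta(B)=f(B).$$
This function is continuous, and $g_\delta\ge f$ on $\operatorname{sp}x$.

On $[A,B)$, the function $g_\delta$ is the composition of $\varphi(t)=B^2/(B-t)-B$, a member of $\mathcal G$, and $z\mapsto f(B)-1/z$. Each of these preserves the order on the relevant elements, by Lemma 2.2. Apply the composition to $(1-\eta)x\preceq(1-\eta)y$ and let $\eta\downarrow0$. We obtain
$$f(x)\preceq g_\delta(x)\preceq g_\delta(y).$$
For $t\in\operatorname{sp}y\setminus\{B\}$,
$$\lim_{\delta\downarrow0}g_\delta(t)\le f\big(\psi(\Gamma_r\varphi(t))\big)\le f(\Gamma_rt),$$
because $\psi(Cu)\le C\psi(u)$ for $C\ge1$. Also $g_\delta(B)\le f(\Gamma_rB)$. Letting $\delta\downarrow0$ completes the proof. ∎

To prove optimality we use pairs of matrices with interlacing spectra and a difference of rank one. This device goes back to Löwner [11]; see also [9].

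**Theorem 4.2.** *Let $r\ge1$ and $0<C'<\Gamma_r$. There is a continuous SOC-monotone $f:[0,\infty)\to[0,\infty)$ such that, with $C=C'$,*

(a) *inequality (1) fails in every simple Euclidean Jordan algebra of rank $r$;*

(b) *implication (2) fails in every simple Euclidean Jordan algebra of rank $r+1$.*

*Proof.* For $r=1$, take $f(t)=t$. Let $r\ge2$. By the classification in [7, Chapter V], a simple algebra of rank $N$ contains the real symmetric $N\times N$ matrices as a unital subalgebra. It therefore suffices to find real matrix counterexamples.

Given $a_0<b_0<\dots<a_{N-1}<b_{N-1}$, put
$$X=\operatorname{diag}(a_j),\qquad Y=X+vv^T,\qquad v_j^2=\frac{\prod_i(b_i-a_j)}{\prod_{i\ne j}(a_i-a_j)}>0.$$
By partial fractions,
$$\det(Y-zI)=\prod_i(a_i-z)\Big(1+\sum_j\frac{v_j^2}{a_j-z}\Big)=\prod_i(b_i-z),$$
so $Y$ has eigenvalues $b_j$. For $z$ outside both spectra, $(Y-zI)^{-1}-(X-zI)^{-1}$ has rank one.

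(a) Take $f$, $g$ and the points from Proposition 3.2, and form $X,Y$ with $N=r$. By (17), $g(X)\prec f(X)$ and $f(C'Y)\prec g(Y)$.

Suppose (1) holds with $C=C'$. Apply it to $X$ and $X+(Y-X)/\lambda$, whose weighted mean is $Y$. Since $f(t)-\theta t$ is bounded, letting $\lambda\downarrow0$ gives
$$f(X)+\theta(Y-X)\preceq f(C'Y).$$
Consequently
$$g_0(Y)-g_0(X)\succ(\theta-\theta')(Y-X)\succeq0.$$
This is impossible, because the $r\times r$ matrix on the left has rank at most $r-1$.

(b) Since $\theta'<\theta$, there is $a_r>b_{r-1}$ with $g(a_r)<f(a_r)$. For sufficiently large $\Lambda>a_r$, this inequality and (17) remain true when $g$ is replaced by
$$\tilde g(t)=g_0(t)+\theta'\frac{\Lambda t}{\Lambda-t}.$$
Choose $b_r\in(a_r,\Lambda)$ so close to $\Lambda$ that $\tilde g(b_r)>f(C'b_r)$, and form $X\preceq Y$ with $N=r+1$. If $f(X)\preceq f(C'Y)$, then $\tilde g(Y)-\tilde g(X)\succ0$. But this matrix has order $r+1$ and rank at most $r$. ∎

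The case $r=2$ gives the optimal converse to [4, Proposition 4.1] among inequalities of the form (1).

**Corollary 4.1.** *Let $f:[0,\infty)\to[0,\infty)$ be continuous and SOC-monotone. For $x,y\in\mathcal K^n$, $0\le\lambda\le1$ and $z=(1-\lambda)x+\lambda y$,*
$$(1-\lambda)f^{\rm soc}(x)+\lambda f^{\rm soc}(y)\preceq f^{\rm soc}\big(\tfrac43z\big)\preceq\tfrac43f^{\rm soc}(z).$$
*For each $n\ge3$, no smaller constant makes the first inequality true for all such $f$.*

*Proof.* The first inequality follows from Theorem 4.1(a) and continuity, and its optimality follows from Theorem 4.2(a). Theorem 4.1(a) with $V=\mathbb R$ shows that $f$ is concave. Since $f(0)\ge0$, we have $f(4t/3)\le4f(t)/3$, which gives the second inequality. ∎

Letting the rank grow gives a statement about scalar functions.

**Theorem 4.3.** *For every SOC-monotone $f:(0,\infty)\to\mathbb R$ there is an operator monotone $g$ on $(0,\infty)$ with*
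$$f(t)\le g(t)\le f\big(\tfrac{25}{16}t\big)\qquad(t>0).\tag{22}$$
*No constant smaller than $25/16$ works for all such $f$.*

*Proof.* Consider the functions $g=\gamma+\int k_p\,d\mu(p)$, where $\mu$ is a finite positive measure on $[0,\infty]$. They are operator monotone, because each $k_p$ is.

For each $t$, condition (22) defines a closed set of pairs $(\gamma,\mu)$, with the weak-star topology on measures. We have $g(1)=\gamma$ and $g(2)-g(1)\ge\frac12\mu([0,\infty])$. So the conditions at $t=1$ and $t=2$ together define a compact set. Any finite collection of the conditions can be satisfied, by Proposition 3.1 with $S=T$ and the bound $\Gamma_r\le25/16$. By compactness, all of them can be satisfied at once.

If (22) holds with a constant $C$, then for matrices $0\prec X\preceq Y$ of any order,
$$f(X)\preceq g(X)\preceq g(Y)\preceq f(CY).$$
By Theorem 4.2(b), a constant that works for all $f$ is at least $\sup_r\Gamma_r=25/16$. ∎

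Operator monotone functions on $(0,\infty)$ are operator concave. Theorem 4.3 therefore gives (1) and (2), with $C=25/16$, for positive invertible operators on any Hilbert space. By [4, Proposition 4.1], this applies in particular to every continuous SOC-concave $f:[0,\infty)\to[0,\infty)$.

We close with two questions that are not settled here. The first is to find the best factor outside $f^{\rm soc}$ in Corollary 4.1, where $4/3$ is only an upper bound. The second is to find the exact analogues of $\Gamma_r$ for the smaller class of nonnegative SOC-concave functions.
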